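# THE MEMORY NEEDED BESIDES THE POSTERIOR: LIMIT PAYOFFS WITH FINITELY MANY CONCEALED STATES

Claude

*Autonomous unpublished manuscript*

Consider a Markovian decision model with $d$ concealed states and standard Borel spaces of observed states and actions. Let the payoff depend on which of finitely many events recur, or let it be the upper or lower limit of bounded rewards. Plans that use only the time, the observed state and the posterior distribution can then be worthless. We show that $2^d d!$ additional memory states always suffice for deterministic $\varepsilon$-optimal plans. For the lower limit, the number needed in the worst case is exactly $d!$. With a continuum of concealed states, no finite number suffices in general.

*Key words and phrases.* Incomplete information, posterior distribution, Dubins–Savage criterion, Markov plan, finite memory, barrier.

**0. Introduction.** Rhenius [11] and Yushkevich [14] showed that a concealed state may be replaced by its posterior distribution when the criterion is expected total reward. The purpose of the replacement is to obtain good plans that depend only on the present. We ask how far this purpose can be achieved for the criterion $\limsup r_n$ of Dubins and Savage [6], for $\liminf r_n$, and for general conditions on what happens infinitely often. For these criteria, $r_n$ cannot be replaced by its posterior mean.

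Under complete information much is known. Hill [7] proved that Markov plans suffice for such payoffs if the state space is finite, and Sonin [13] treated the upper limit through an extremal property of nonhomogeneous Markov chains. For countable spaces, Markov plans suffice for the lower limit (Hill and Pestien [8]). Kiefer, Mayr, Shirmohammadi and Totzke [9], [10] showed that they fail there for the upper limit, and that one extra bit suffices for parity conditions.

Under incomplete information, finite memory alone is inadequate even in finite models (Baier, Größer and Bertrand [1]). Chatterjee, Chmelík and Tracol [3] showed that plans based on the support of the posterior are inadequate. They also bounded the memory needed for qualitative winning when some finite memory is enough. Belly et al. [2] obtained positive results under assumptions that cause the state to be revealed. The theorems of [7]–[10] do not apply to the posterior process, because the payoff is not a function of its path.

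We determine what must be added to the time, the observed state and the posterior. With $d$ concealed states, an ordering of these states and one bit for each of them are enough (Theorem 5 and Corollary 6). This bound does not depend on $\varepsilon$, on the payoff, or on the other spaces. No stationarity, continuity or mixing of the transition law is assumed. For the lower limit the ordering alone suffices, and none of its $d!$ values can be spared, even in a finite stationary model (Theorem 7).

Without extra memory, nearly the whole value can be lost. For the lower limit this happens with three concealed states (Theorem 8). For the upper limit it happens in a nonstationary model with ten (Theorem 10). These examples lie in the special case of [11, Theorem 7], where the posterior alone suffices for total rewards.

Barriers, and their use in comparing processes with equal two-stage distributions, are due to Sonin [12], [13]. We need a barrier that does not anticipate the observations, and we construct one by a pathwise argument. The passage to Markov rules is that of Derman and Strauch [5]. Our partitions of the concealed states resemble the super-supports used for average rewards by Chatterjee, Saona and Ziliotto [4]. The tree in Lemma 9 is a variant of the one in [9].

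**1. Definitions.** The observed states $z_n$ and the actions $a_n$ lie in standard Borel spaces $Z$ and $A$. The concealed states $x_n$ lie in a set $K$ with $d$ elements. The pair $(z_1,x_1)$ has law $q_0$, and $(z_{n+1},x_{n+1})$ is drawn from a transition probability $q_n(z_n,x_n,a_n;\cdot)$. We require $a_n\in D_n(z_n)$, where the graph of $D_n$ is Borel and contains the graph of a Borel map.

A *plan* draws $a_n$ from a transition probability given $h_n=(z_1,a_1,\dots,z_n)$. We also allow a plan to keep *records*. After seeing $z_n$, it draws a finite-valued record given $h_n$ and its earlier records, and it may use all these in choosing $a_n$. Averaging out the records gives an ordinary plan with the same law of states and actions. Let $\mathcal F_n$ be generated by $h_n$ and the records up to stage $n$, and put $\mathcal F_n^+=\mathcal F_n\vee\sigma(a_n,z_{n+1})$.

Factorize the law of $(z_{n+1},x_n,x_{n+1})$ as in [11, Section 3]. This gives the posterior $v_{n+1}$ of $x_{n+1}$, and the conditional probability $B_n(l,k)$ of $x_n=k$ given $x_{n+1}=l$. Both are Borel functions of $(z_n,v_n,a_n,z_{n+1})$ that do not depend on the plan. If $v_{n+1}(l)=0$, take $B_n(l,\cdot)$ uniform. By induction, under every plan,

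$$P(x_1=k_1,\dots,x_n=k_n\mid\mathcal F_n)=v_n(k_n)\prod_{i<n}B_i(k_{i+1},k_i).\tag{1}$$

Moreover, given $\mathcal F_n$ and $x_n$, the future is independent of $x_1,\dots,x_{n-1}$.

Each stage receives a *colour* $c_n=c_n(z_n,x_n,a_n)$ through a Borel map into a finite set $C$. Let $I$ be the set of colours that occur infinitely often. For a function $f$ from the nonempty subsets of $C$ to $[0,1]$, put

$$G_\Pi=E_\Pi f(I),\qquad G^*=\sup_\Pi G_\Pi .$$

We call $f$ *decreasing* if $\ell\subset\ell'$ implies $f(\ell)\ge f(\ell')$.

An *$M$-plan* has records $m_n$ in a set with $M$ elements. It draws $m_1$ given $z_1$. With $y_n=(z_n,v_n,m_n)$, it draws $a_n$ given $y_n$ only, and $m_{n+1}$ given $(y_n,a_n,z_{n+1})$ only. These rules may depend on $n$. The plan is *deterministic* if they are Borel maps. The $1$-plans are the Markov plans of the transformed model of [11], and we call them *Markov plans*.

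**2. Barriers.** The first lemma involves no probabilities. Two time intervals are called nonoverlapping if they share at most an endpoint.

LEMMA 1. *Let $0<\alpha<\beta<1$. There is a $\delta>0$ with the following property. To any sets $S_1,S_2,\dots\subset\mathbb R$, each with at most $d$ points, one can assign numbers $\theta_n\in(\alpha,\beta)$, with $\theta_n$ a Borel function of $S_1,\dots,S_n$, such that the following holds for every choice of $s_n\in S_n$.*

*If $1\{s_n>\theta_n\}$ changes $N$ times up to stage $T$, then $[1,T]$ contains at least $N/(d+1)$ nonoverlapping intervals $[n',n'']$ with $|s_{n''}-s_{n'}|\ge\delta$.*

PROOF. We maintain open intervals $U_0=(\alpha,\beta)\supset U_1\supset\dots\supset U_d$ of lengths $u_i=(\beta-\alpha)(3d+3)^{-i}$. To *renew* level $i\ge1$ at stage $n$, divide $U_{i-1}$ into $d+1$ equal open intervals, take the first that misses $S_n$, and let $U_i$ be its middle third. Then $S_n$ has distance at least $u_i$ from $U_i$.

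At stage 1, renew the levels $1,\dots,d$ in this order. At a later stage $n$, look for the least $i\ge1$ such that

$$\emptyset\ne S_n\cap U_{i-1}\subset U_i .$$

If there is one, renew the levels $i,\dots,d$. After this step the numbers $|S_n\cap U_j|$, $j=0,1,\dots$, decrease strictly until they reach zero. Hence $U_d$ misses $S_n$. Let $\theta_n$ be the midpoint of $U_d$, and put $\delta=u_d/2$.

Suppose that the indicator changes between $n$ and $n+1$. If $1\{s_{n+1}>\theta_n\}\ne1\{s_n>\theta_n\}$, then $|s_{n+1}-s_n|\ge\delta$. In this case we call $[n,n+1]$ an interval of type 0.

Otherwise $\theta_{n+1}\ne\theta_n$, and $s_{n+1}$ lies between them. Let $i$ be the least level renewed at stage $n+1$. Both midpoints lie in $U_{i-1}$, so $s_{n+1}\in U_{i-1}$. By the choice of $i$, it follows that $s_{n+1}$ lies in the old $U_i$. If $n'\le n$ is the preceding renewal of level $i$, then $|s_{n+1}-s_{n'}|\ge u_i\ge\delta$. We call $[n',n+1]$ an interval of type $i$.

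Intervals of the same type do not overlap, and there are $d+1$ types. ∎

Let $E_n$, $n\ge n_0$, be decreasing events, with $E_n$ determined by $h_n,x_1,\dots,x_n$. Formula (1) defines

$$s_n(k)=P(E_n\mid\mathcal F_n,\ x_n=k)$$

as a function of $h_n$. If $F$ is determined by the states and actions from stage $n$ on, then

$$P(E_n\cap F\mid\mathcal F_n,x_n)=s_n(x_n)\,P(F\mid\mathcal F_n,x_n).\tag{2}$$

LEMMA 2. *For $0<\alpha<\beta<1$ there are sets $J_n\subset K$, determined by $h_n$, such that*

$$\{k:s_n(k)\ge\beta\}\subset J_n\subset\{k:s_n(k)>\alpha\},$$

*and such that, under every plan, the expected number of changes of $1\{x_n\in J_n\}$ is finite. For $F$ as in* (2),

$$P(x_n\in J_n,\ F)\le\alpha^{-1}P(E_n\cap F).\tag{3}$$

PROOF. Apply Lemma 1 to $S_n=\{s_n(k):k\in K\}$, and put $J_n=\{k:s_n(k)>\theta_n\}$. The inclusions are clear, and (3) follows from (2).

Fix $T$ and put $\mathcal G_n=\mathcal F_T\vee\sigma(x_n,\dots,x_T)$. By (1), $s_n(x_n)=P(E_n\mid\mathcal G_n)$ for $n\le T$. Read backwards from $T$, this is a submartingale with values in $[0,1]$. Every move of size at least $\delta$ crosses one of the finitely many intervals $[j\delta/2,(j+1)\delta/2]\subset[0,1]$. Doob's upcrossing inequality therefore bounds the expected maximal number of nonoverlapping moves of this size, uniformly in $T$. Lemma 1 completes the proof. ∎

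**3. Construction of an observable criterion.** We shall attach to each concealed state a prediction of $I$ and count the violations of these predictions. Fix $0<\varepsilon<1$, put $\gamma=\varepsilon2^{-|C|}$, and fix an integer $L>4d/\gamma$.

(α) A *label* is a nonempty subset of $C$ or the symbol $\bot$. We put $f(\bot)=0$. A *dictionary* is a map $\lambda$ from $[0,1]$ to the labels that is constant on each $[j/L,(j+1)/L)\cap[0,1]$. The set $\Lambda$ of dictionaries is finite.

(β) A *memory state* $m=(\prec,b)$ consists of a linear order on $K$ and bits $b\in\{0,1\}^K$. There are $2^dd!$ memory states. Given $y=(z,v,m)$ and $\lambda$, the state $k$ carries the label

$$\ell(y,\lambda,k)=\lambda\big(v\{l:l\prec k\}\big).$$

For a plan with records $(m_n,\lambda_n)$ we write $\ell_n=\ell(y_n,\lambda_n,x_n)$.

(γ) A *schedule* consists of nonrandom stages $t_1<t_2<\cdots$ and colours $e_1,e_2,\dots$, among which each colour appears infinitely often. Phase $i$ is $[t_i,t_{i+1})$. For $n$ in phase $i$, put $\chi_n(k)=1$ if $c_n(z_n,k,a_n)=e_i$, or if $n>t_i$ and $b_n(k)=1$. Otherwise put $\chi_n(k)=0$. A plan *follows* the schedule if

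$$E\big[b_{n+1}(l)\mid\mathcal F_n^+\big]=\sum_kB_n(l,k)\chi_n(k)\qquad(l\in K,\ n\ge t_1).\tag{4}$$

One may think of each state as drawing a simulated predecessor. Its bit then tells whether the simulated path has met $e_i$ in the present phase.

(δ) A *fault* occurs at stage $n\ge t_1$ in any of the following cases:

* (a) $\ell(y_{n+1},\lambda_n,x_{n+1})\ne\ell_n$;
* (b) $\ell_n\ne\bot$ and $c_n\notin\ell_n$;
* (c) $n=t_{i+1}$, $\ell_n\ne\bot$, $e_i\in\ell_n$ and $b_n(x_n)=0$.

Stage $n$ is *bad* if a fault occurs or $\lambda_{n+1}\ne\lambda_n$. By (1), the probability of this is determined by the law of the observable vector $(y_n,\lambda_n,a_n,y_{n+1},\lambda_{n+1})$.

A *certificate* is a schedule together with a plan that follows it and has a finite expected number of bad stages. Under a certificate, $\ell_n$ and $\lambda_n$ are almost surely eventually constant. We denote their final values by $\ell_\infty$ and $\lambda_\infty$.

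If $f$ is decreasing, we omit the bits, condition (4) and case (c) throughout. There are then only $d!$ memory states.

**4. Equivalence of the two criteria.** A plan may choose its actions according to the bits, so the simulated paths need not have the law of the true path. The next lemma shows that the labels are nevertheless reliable.

LEMMA 3. *Suppose that a plan follows a schedule and has a finite expected number of faults. Almost surely on the event that $\lambda_n$ is eventually constant, $\ell_n$ has a final value $\ell_\infty$ and $f(I)\ge f(\ell_\infty)$.*

PROOF. The final value exists by (a). If $\ell_\infty\ne\bot$, then $I\subset\ell_\infty$ by (b). This settles the decreasing case.

In general we must also prove $\ell_\infty\subset I$. Fix a colour $e$ and a stage $n_0$. Let $E_n$ be the event that $e$ does not occur in $[n_0,n)$. Let $H$ be the event that all $E_n$ occur and that $\ell_n$ is a set containing $e$ for all large $n$. It suffices to prove $P(H)=0$.

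Take $J_n$ from Lemma 2, with arbitrary $\beta\in(0,1)$ and $\alpha=\beta/2$. Then $P(E_n,\ x_n\notin J_n)\le\beta$. Put

$$w_n=P(x_n\notin J_n,\ x_{n+1}\in J_{n+1})+P(x_n\in J_n,\ c_n=e).$$

The events $E_n\cap\{c_n=e\}$ are disjoint, so Lemma 2 and (3) give $\sum w_n<\infty$.

Let $p_n=P(x_n\in J_n,\ b_n(x_n)=1)$, and consider a phase $i$ with $e_i=e$ and $t_i\ge n_0$. Both $J_{n+1}$ and $v_{n+1}$ are $\mathcal F_n^+$-measurable. Hence (1) and (4) give, for $n$ in this phase,

$$\begin{aligned}p_{n+1}&=E\sum_{l\in J_{n+1}}v_{n+1}(l)\sum_kB_n(l,k)\chi_n(k)\\&=P(x_{n+1}\in J_{n+1},\ \chi_n(x_n)=1)\le p_n1\{n>t_i\}+w_n .\end{aligned}$$

Thus $p_{t_{i+1}}\le\sum_{n\ge t_i}w_n$, which tends to zero along these phases. For $n=t_{i+1}$,

$$P(H)\le P(H,\ \ell_n\text{ is not a set containing }e)+\beta+p_n+P(\text{fault at }n).$$

All terms except $\beta$ tend to zero. Since $\beta$ was arbitrary, $P(H)=0$. ∎

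LEMMA 4. *For every plan $\Pi$ there is a certificate with $Ef(\ell_\infty)\ge G_\Pi-8\varepsilon$.*

PROOF. We may assume that $\Pi$ has no records. We keep its actions and add records that do not influence them.

*The schedule.* By Lévy's zero–one law, for large $t_1$ there is a function $\hat I$ of $(h_{t_1},x_1,\dots,x_{t_1})$ such that

$$P(\hat I=I,\ c_n\in I\text{ for all }n\ge t_1)\ge1-\varepsilon .$$

Let $(e_i)$ run cyclically through $C$. Choose $t_2,t_3,\dots$ successively so that $P(e_i\in I,\ F_i)\le\varepsilon2^{-i}$, where $F_i$ is the event that $e_i$ does not occur in phase $i$.

For nonempty $\ell\subset C$, let $E_n^\ell$ be the event that

* $\hat I=\ell$,
* all colours in $[t_1,n)$ belong to $\ell$, and
* no $F_i$ with $e_i\in\ell$ and $t_{i+1}\le n$ occurs.

These events decrease in $n$ and are disjoint for different $\ell$. They satisfy

$$\sum_\ell P(I=\ell,\ \text{not }E_n^\ell)\le2\varepsilon .\tag{5}$$

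*Provisional labels.* Apply Lemma 2 to $(E_n^\ell)$ with $\alpha=1/2$ and $\beta=2/3$. Since $\sum_\ell s_n^\ell(k)\le1$, the resulting sets $J_n^\ell$ are disjoint. Put $\tilde\ell_n=\ell$ if $x_n\in J_n^\ell$, and $\tilde\ell_n=\bot$ if there is no such $\ell$. The expected number of changes of $\tilde\ell_n$ is finite.

Outside $J_n^\ell$ we have $1-s_n^\ell>1/3$. So (2) gives

$$P(I=\ell,\ x_n\notin J_n^\ell)\le3P(I=\ell,\ \text{not }E_n^\ell).$$

By (5), the final value satisfies $P(\tilde\ell_\infty\ne I)\le6\varepsilon$. Also, by (3),

$$\sum_nP(\tilde\ell_n=\ell,\ c_n\notin\ell)\le2\sum_nP(E_n^\ell,\ c_n\notin\ell)\le2 .$$

Draw the bits independently with the probabilities (4). The actions ignore them. Hence, by induction and (1), $E[b_n(k)\mid h_n]$ is the conditional probability, given $h_n$ and $x_n=k$, that $e_i$ has occurred in $[t_i,n)$. This holds for $t_i<n\le t_{i+1}$. For $e_i\in\ell$ and $n=t_{i+1}$ it follows, using (3), that

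$$\begin{aligned}P(\tilde\ell_n=\ell,\ b_n(x_n)=0)&=P(\tilde\ell_n=\ell,\ F_i)\\&\le P(\tilde\ell_{t_i}\ne\tilde\ell_{t_{i+1}})+2P(E_{t_i}^\ell\cap F_i).\end{aligned}$$

The events $E_{t_i}^\ell\cap F_i$ with $e_i\in\ell$ are disjoint, so these bounds are summable. Thus the provisional labels produce a finite expected number of faults of all three kinds.

*Coding by an order.* The masses $w_n^\ell=v_n(J_n^\ell)=P(\tilde\ell_n=\ell\mid h_n)$ converge almost surely, by the dominated form of the martingale convergence theorem. For $T\ge t_1$, let $\tau$ be the first $n\ge T$ with

$$\sum_\ell|w_n^\ell-w_T^\ell|>\gamma/(8d).$$

Choose $T$ so large that, with probability at least $1-\varepsilon$, $\tau=\infty$ and $\tilde\ell_n$ is constant from $T$ on.

Let $\ell^1,\dots,\ell^r$ be the sets with $w_T^\ell\ge\gamma$, listed in a fixed order, and put $\sigma_j(n)=w_n^{\ell^1}+\dots+w_n^{\ell^j}$. Since $L>4d/\gamma$, there are multiples $\zeta_j$ of $1/L$ with

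$$\sigma_j(T)-\frac{3\gamma}{8d}<\zeta_j<\sigma_j(T)-\frac{\gamma}{8d}.$$

With $\zeta_0=0$ they increase strictly. Let $\lambda$ equal $\ell^j$ on $[\zeta_{j-1},\zeta_j)$ and $\bot$ on $[\zeta_r,1]$.

For $T\le n<\tau$, put $\lambda_n=\lambda$. Order $K$ by listing the blocks $J_n^{\ell^1},\dots,J_n^{\ell^r}$, each with a most probable state last, and then the remaining states. The last state of each block has mass at least $\gamma/(2d)$. So the mass preceding any state of block $j$ lies in

$$\big[\sigma_{j-1}(n),\ \sigma_j(n)-\gamma/(2d)\big]\subset[\zeta_{j-1},\zeta_j).$$

The mass preceding a remaining state is at least $\zeta_r$. Hence $\ell_n=\tilde\ell_n$ if $\tilde\ell_n\in\{\ell^1,\dots,\ell^r\}$, and $\ell_n=\bot$ otherwise.

At all other stages use the constant dictionary $\bot$ and a fixed order. The dictionary changes at most twice, so we have a certificate. The probability that $\tilde\ell_T$ is a set of mass less than $\gamma$ is at most $2^{|C|}\gamma=\varepsilon$. Therefore $P(\ell_\infty\ne\tilde\ell_\infty)\le2\varepsilon$ and $P(\ell_\infty\ne I)\le8\varepsilon$. ∎

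**5. Plans with finite memory.** A certificate still stores a dictionary, whose size depends on $\varepsilon$ and $C$. We remove it from the memory by giving the dictionaries small generic bonuses.

THEOREM 5. *In every model of Section 1, $G^*$ is the supremum of $G_\Pi$ over the deterministic $2^dd!$-plans. If $f$ is decreasing, it is the supremum over the deterministic $d!$-plans.*

PROOF. Let $M$ be the number of memory states in Section 3.

*Choice of the bonuses.* For $\beta\in\mathbb R^\Lambda$ put

$$g(\beta)=\sup E\big[f(\ell_\infty)+\beta_{\lambda_\infty}\big],$$

where the supremum is over all certificates. This function is finite and convex, so it is differentiable at some $\beta\in(0,\varepsilon)^\Lambda$. By Lemma 4, $g(\beta)\ge G^*-8\varepsilon$.

Adding a constant to all coordinates adds that constant to $g$. The partial derivatives at $\beta$ therefore sum to one. Writing $1_\lambda$ for the unit vectors, choose $s\in(0,1]$ with

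$$\sum_\lambda\big[g(\beta+s1_\lambda)-g(\beta)\big]\le s(1+\varepsilon),\tag{6}$$

and put $\eta=\varepsilon s/|\Lambda|$. Take a certificate within $\eta/2$ of $g(\beta)$. Discard so many initial phases that the expected number of bad stages from $T=t_1$ on is at most $\eta/10$.

*Markov rules.* Under this certificate and for $n\ge T$, take the conditional law of $a_n$ given $(y_n,\lambda_n)$. Take also that of $(m_{n+1},\lambda_{n+1})$ given $(y_n,\lambda_n,a_n,z_{n+1})$. Call this pair of rules $\pi_n$. The right side of (4) is a function of $(y_n,a_n,z_{n+1})$. After a change on null sets, the rules are therefore admissible and satisfy (4) for all arguments.

The conditional law of $z_{n+1}$ given $\mathcal F_n$ and $a_n$ depends only on $(z_n,v_n,a_n)$. Hence, by induction, using the rules $\pi_n$ from $T$ on preserves the law of every vector $(y_n,\lambda_n,a_n,y_{n+1},\lambda_{n+1})$. In particular, it preserves the expected number of bad stages.

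Start these rules at stage $n$ from an arbitrary $(y,\lambda)$, with $x_n$ drawn from $v$. Let $\varphi_n(y,\lambda)$ be the probability that stage $n$ is bad. Let $R_n(y,\lambda)\le\infty$ be the expected number of bad stages from $n$ on. Put

$$\Phi(y,\lambda)=\sum_kv(k)f(\ell(y,\lambda,k)),\qquad W_n(y,\lambda)=\Phi(y,\lambda)+\beta_\lambda-3R_n(y,\lambda).$$

The quantity $f(\ell_n)+\beta_{\lambda_n}$ changes only at bad stages, and then by at most 2. This gives

$$EW_T(y_T,\lambda_T)\ge g(\beta)-\eta .\tag{7}$$

Together with $R_n=\varphi_n+ER_{n+1}$, it also gives, wherever $W_n$ is finite,

$$E_{\pi_n}\big[W_{n+1}(y_{n+1},\lambda_{n+1})\mid y_n,\lambda_n\big]\ge W_n(y_n,\lambda_n)+\varphi_n(y_n,\lambda_n).\tag{8}$$

*The plan.* Let $U_n(y)=\max_\lambda W_n(y,\lambda)$, and let $\lambda_n^*(y)$ be the first maximizer. We define an $M$-plan $\Pi^*$.

Before $T$, it uses the certificate's conditional laws of $m_1$ given $z_1$, of $a_n$ given $y_n$, and of $m_{n+1}$ given $(y_n,a_n,z_{n+1})$. This preserves the law of $y_T$. From $T$ on, it applies $\pi_n$ with $\lambda_n=\lambda_n^*(y_n)$. It keeps $m_{n+1}$ and discards the new dictionary drawn by $\pi_n$.

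This plan follows the schedule. Write $U_n$ for $U_n(y_n)$. By (7) and (8), under $\Pi^*$,

$$EU_T\ge g(\beta)-\eta,\qquad E[U_{n+1}\mid\mathcal F_n]\ge U_n+P(\text{fault at }n\mid\mathcal F_n).\tag{9}$$

Since $U_n\le2$, the sequence $(U_n)$ is an integrable submartingale.

*The dictionary rarely changes.* Let $\tau\ge T$ be a bounded stopping time. Follow $\Pi^*$ until $\tau$, and from then on use the rules $\pi_n$, keeping the dictionaries that they draw. As $ER_\tau(y_\tau,\lambda_\tau)<\infty$, this is a certificate. For $\beta'\in[0,2]^\Lambda$ we obtain

$$g(\beta')\ge E\big[\Phi(y_\tau,\lambda_\tau)+\beta'_{\lambda_\tau}-3R_\tau(y_\tau,\lambda_\tau)\big]=EU_\tau+E\big[\beta'_{\lambda_\tau}-\beta_{\lambda_\tau}\big].\tag{10}$$

With $\beta'=\beta$ and $\tau=n$, this says $EU_n\le g(\beta)$. By (9), the expected number of faults under $\Pi^*$ is at most $\eta$.

Now take $\beta'=\beta+s1_\lambda$. Let $\tau$ be the first $n\ge T$ with $\lambda_n=\lambda$, truncated at a stage that tends to infinity. Since $EU_\tau\ge g(\beta)-\eta$, inequality (10) yields

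$$s\,P(\lambda_n=\lambda\text{ for some }n\ge T)\le g(\beta+s1_\lambda)-g(\beta)+\eta .$$

Sum over $\lambda$ and use (6). The expected number of different dictionaries used by $\Pi^*$ is at most $1+2\varepsilon$.

Thus, with probability at least $1-2\varepsilon-\eta$, there is only one dictionary and no fault. On this event Lemma 3 gives $f(I)\ge f(\ell_T)$. Consequently

$$G_{\Pi^*}\ge E\Phi(y_T,\lambda_T)-2\varepsilon-\eta\ge EU_T-3\varepsilon-\eta\ge G^*-13\varepsilon .$$

*Removal of the randomization.* Represent the rules of $\Pi^*$ as Borel functions of their arguments and of independent uniform variables. On the null sets where an inadmissible action results, substitute a Borel selector of $D_n$. Each value of the sequence of uniform variables then defines a deterministic $M$-plan. By Fubini's theorem, one of these has payoff at least $G_{\Pi^*}$. Since $M$ does not depend on $\varepsilon$, the theorem follows. ∎

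COROLLARY 6. *Let $r_n(z,k,a)$ be Borel maps into one compact metric space. Let the payoff be a function of the set of limit points of $(r_n(z_n,x_n,a_n))$ that is continuous for the Hausdorff metric. Then for every $\varepsilon>0$ there is a deterministic $\varepsilon$-optimal $2^dd!$-plan.*

*For uniformly bounded real rewards, this applies to $\limsup r_n$ and $\liminf r_n$. For $\liminf r_n$ a deterministic $d!$-plan suffices.*

PROOF. Colour each stage by a nearest point of a finite $\delta$-net. On every path, $I$ is within Hausdorff distance $\delta$ of the set of limit points. The payoff is uniformly continuous, and the bounds of Theorem 5 do not depend on the net. For the lower limit, $f(\ell)=\min\ell$ is decreasing. ∎

**6. Necessity of the memory.** In all examples of this section, $q_n$ and $D_n$ do not depend on the observed state. The negative assertions include randomized plans.

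THEOREM 7. *For every $d\ge2$ there is a finite stationary model with $d$ concealed states and rewards in $\{1,\dots,d\}$ in which every $M$-plan with $M<d!$ falls short of $\sup_\Pi E_\Pi\liminf r_n$ by at least $1/d$.*

PROOF. Let $K=\{1,\dots,d\}$, and let $Z=A$ be its permutation group. Let $x_1,z_1,z_2,\dots$ be independent and uniform. Put $x_{n+1}=z_{n+1}(x_n)$ and $r_n=a_n(x_n)$. The posterior is always uniform.

With $o_n=a_nz_n\cdots z_2$ we have $r_n=o_n(x_1)$, and $x_1$ is independent of $(o_n)$. A plan that keeps $o_n$ constant earns $(d+1)/2$. If $o_n$ is not eventually constant, two different permutations recur, and

$$\frac1d\sum_k\liminf_no_n(k)\le\frac{d+1}2-\frac1d .$$

Consider an $M$-plan. Condition on $\mathcal F_n$ and $a_n$, and fix $z_{n+2}$. As $z_{n+1}$ runs through the group, so does the action $a_{n+2}$ required for $o_{n+2}=o_n$. Let $\pi(\cdot\mid z,m)$ be the plan's action rule at stage $n+2$. The probability of taking the required action is at most

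$$\frac1{d!}\sum_a\sum_m\pi(a\mid z_{n+2},m)=\frac M{d!}<1 .$$

Hence $o_n$ is almost surely not eventually constant. ∎

THEOREM 8. *Consider the criterion $E\liminf r_n$ with rewards 0 and 1.*

(a) *For $0<\delta<1/2$ there is a stationary model with three concealed states, two observations and two actions whose value is at least $1-\delta$, while every Markov plan earns 0.*

(b) *There is a nonstationary model with concealed state space $[0,1)$ whose value is at least $1/2$, while every $M$-plan with finite $M$ earns 0.*

PROOF. (a) Let $K=\{0,1,2\}$ carry the prior $(1-2\delta,\delta,\delta)$. Let $A=\{1,2\}$ and $r_n=1\{x_n\ne a_n\}$. If $x_n=a_n$, the state is kept. Otherwise it is redrawn from the prior conditioned on $K\setminus\{a_n\}$. Then the observed permutation $z_{n+1}$ is applied, which is the identity or the exchange of 1 and 2 according to a fair coin. The posterior never changes.

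The plan $a_{n+1}=z_{n+1}(a_n)$ earns $1-\delta$. Under a Markov plan this equation fails infinitely often, by the argument of Theorem 7. Condition on all observations and actions, which are independent of the redrawings. At each failure, either $r_n=0$, or $r_{n+1}=0$ with conditional probability $\delta/(1-\delta)$. So the reward 0 recurs almost surely.

(b) Let $x_1$ be uniform. Let $z_{n+1}$ be an independent uniform permutation of the $2^n$ dyadic intervals of length $2^{-n}$, acting by translations, and put $x_{n+1}=z_{n+1}(x_n)$. The action $a_n$ is a union of half of these intervals, and $r_n=1\{x_n\in a_n\}$. The posterior is always uniform, and the plan $a_{n+1}=z_{n+1}(a_n)$ earns $1/2$.

Take an $M$-plan, which we may assume deterministic by Fubini's theorem. Fix $n_0$. Let $S_n$ be the set of positions at stage $n$ of those initial points that are rewarded at all stages $n_0,\dots,n$. It is a union of dyadic intervals of length $2^{-n}$.

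For fixed $z_{n+2}$, the set $z_{n+2}^{-1}(a_{n+2})$ is one of at most $M$ fixed sets of measure $1/2$. For each of these, the measure of its intersection with $z_{n+1}(S_n)$ has conditional mean $|S_n|/2$. The conditional variance is at most $2^{-n}$, by the formula for sampling without replacement. Hence

$$E|S_{n+2}|\le\tfrac12E|S_n|+M2^{-n/2}.$$

So $E|S_n|\to0$ for every $n_0$. ∎

For the upper limit another mechanism is needed. Number the $N$ nodes of a complete binary tree of height $H\ge1$ in depth-first order. An explorer starts at the root and may *try* or *skip* each node he reaches. A try succeeds with probability $3/4$. After a success at node $u$ he goes to $u+1$. Otherwise he goes to the first node after the subtree of $u$. Position $N+1$ is the end. He *wins* if he succeeds at some leaf.

LEMMA 9. (a) *An explorer who tries until he wins, and skips afterwards, wins with probability at least $2/3$. His expected number of tries is at most $H+1$.*

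(b) *For an explorer who tries each node $u$ that he reaches independently with a fixed probability $\kappa_u$,*

$$P(\text{win})\le34H^{-2}E(\text{number of tries}).$$

PROOF. (a) The winning probabilities satisfy $p_0=3/4$ and $p_H=\frac34p_{H-1}(2-p_{H-1})$, so $p_H\ge2/3$. The expected numbers of tries satisfy $n_0=1$ and

$$n_H=1+\tfrac34(2-p_{H-1})n_{H-1}\le1+n_{H-1}.$$

(b) Assume $P(\text{win})>0$. Let $w_u$ be the probability of a success at $u$. Given this success, let $p_u$ be the probability of a success at a leaf of the subtree of $u$. Put $\psi(p)=p+\frac38p^2$. For the children $j=1,2$ of $u$, put $s_j=\frac34\kappa_jp_j$. Then $p_u=s_1+s_2-s_1s_2$, and

$$\sum_j\tfrac34\kappa_j\psi(p_j)\ge s_1+s_2+\tfrac12(s_1^2+s_2^2)=p_u+\tfrac12(s_1+s_2)^2\ge\psi(p_u)+\tfrac18p_u^2 .$$

Let $W_i$ and $S_i$ be the sums of $w_u$ and of $w_u\psi(p_u)$ over level $i$. Since $\psi(p)\le2p$, the Cauchy–Schwarz inequality gives $S_{i+1}\ge S_i+S_i^2/(32W_i)$. Also $S_i\le2W_i$. Hence $1/S_i-1/S_{i+1}\ge1/(34W_i)$, and

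$$\frac1{S_0}\ge\sum_{i<H}\frac1{34W_i}\ge\frac{H^2}{34\sum_iW_i}.$$

Finally, $P(\text{win})\le S_0$, and $\sum_iW_i$ is the expected number of successes. ∎

THEOREM 10. *For every $\delta>0$ there is a nonstationary model with ten concealed states, four observations, finite sets $D_n$ and rewards $r(x_n)\in\{0,1\}$ such that $\sup_\Pi E_\Pi\limsup r(x_n)\ge1-\delta$, while every Markov plan earns 0.*

PROOF. One concealed state is an absorbing state of *ruin*, which is announced. The other nine consist of a *register* in $\{0,+,-\}$ and a *flag* in $\{\text{off},\text{on},\text{target}\}$. The reward is 1 exactly when the flag shows target. The observations are success, failure, blank and ruin.

Time is divided into rounds, each belonging to a tree of some height $H$. For such a round put

$$\rho=2N^2H,\qquad\xi=\tfrac12\rho^{-N-1},\qquad\eta=\xi/N .$$

To *write* a position $p\in\{1,\dots,N+1\}$ means to redraw the register, with probability $\xi\rho^{p}$ for $+$ and $\xi\rho^{N+2-p}$ for $-$.

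The first stage of a round writes 1 and redraws the flag, which is on with probability $\eta$ and off otherwise. Its observation is blank. Steps $u=1,\dots,N$ follow, each consisting of an active stage and an idle stage. The action at the active stage consists of a claim $p'\in\{u,\dots,N+1\}$ and, if $p'=u$, the choice of try or skip. It has the following effects.

1. Ruin occurs with probability $\rho^{-p'-1}$ if the register is $+$, and $\rho^{p'-N-3}$ if it is $-$. Independently, a try causes ruin with probability $\eta/H^2$.
2. A coin with success probability $3/4$ is tossed and observed.
3. If $p'>u$, then $p'$ is written. If $p'=u$, the explorer's next position is written.
4. After a successful try at a leaf, a flag that is on changes to target.

The idle stage changes target back to on, and its observation is blank.

Before ruin, the observed state and posterior at an active stage are determined by the time and the position $p$ last written. The register test causes ruin with probability

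$$\xi\big(\rho^{p-p'-1}+\rho^{p'-p-1}\big).$$

This equals $2\xi/\rho$ for a true claim, and it is at least $\xi$ for a false one.

Choose heights $H_1<H_2<\cdots$ with $\sum_j3/H_j\le\delta$. For each height in turn, play $1/\eta$ rounds.

Consider the plan that always makes true claims and acts as in Lemma 9(a). Its probability of ruin in one round is at most $2N\xi/\rho+(H+1)\eta/H^2\le3\eta/H$. Its total probability of ruin is thus at most $\delta$. If ruin is suppressed, the rounds produce a reward independently with probabilities at least $2\eta/3$, and these have infinite sum. So this plan earns at least $1-\delta$.

Now take a Markov plan and a round entered before ruin. Generate the positions, actions and coins with ruin suppressed. Let $F$ be the event that a false claim is made. Let $Y\le N$ be the number of tries before the first false claim, or in the whole round if there is none. Replacing false claims by true ones without a try gives an explorer as in Lemma 9(b). He agrees with the plan up to the first false claim. The flag is independent of all this, so the probability of a reward in the round is at most

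$$\eta\Big[P(F)+34H^{-2}\big(EY+NP(F)\big)\Big]\le35\,EX,\qquad X=\eta H^{-2}Y+\xi1_F .$$

Since $X\le1$, the probability of ruin in the round is at least $E(1-e^{-X})\ge EX/2$. Ruin occurs at most once. Summing over the rounds, the expected number of rounds containing a reward is at most 70. Hence $\limsup r(x_n)=0$ almost surely. ∎

**7. Concluding remarks.** By Corollary 6 and Theorem 7, the worst-case number of memory states needed besides the time, the observed state and the posterior is exactly $d!$ for the lower limit. For the whole class of payoffs considered here it lies between $d!$ and $2^dd!$, which is $d\log_2d+O(d)$ bits.

For $d=1$, Theorem 5 gives Markov plans for decreasing payoffs and one-bit plans for all others. For a given initial law, this extends the corresponding $\varepsilon$-optimality statements of [8]–[10] to standard Borel spaces and to arbitrary functions of the recurring colours.

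Theorem 5 also covers every $\omega$-regular condition on the colours. One adjoins to the concealed state the state of a deterministic Muller automaton for the condition. Both $d$ and the posterior then refer to this product.

Two questions remain open. We do not know how much of the factor $2^d$ is necessary when $d>1$. The model of Theorem 10 is nonstationary, and we do not know whether Markov plans suffice for the upper limit in finite stationary models.

REFERENCES

[1] BAIER, C., GRÖSSER, M. and BERTRAND, N. (2012). Probabilistic ω-automata. *J. ACM* **59**, Article 1.

[2] BELLY, M., FIJALKOW, N., GIMBERT, H., HORN, F., PÉREZ, G. A. and VANDENHOVE, P. (2024). Revelations: a decidable class of POMDPs with omega-regular objectives. arXiv:2412.12063.

[3] CHATTERJEE, K., CHMELÍK, M. and TRACOL, M. (2016). What is decidable about partially observable Markov decision processes with ω-regular objectives. *J. Comput. System Sci.* **82** 878–911.

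[4] CHATTERJEE, K., SAONA, R. and ZILIOTTO, B. (2022). Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.* **47** 100–119.

[5] DERMAN, C. and STRAUCH, R. E. (1966). A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* **37** 276–278.

[6] DUBINS, L. E. and SAVAGE, L. J. (1965). *How to Gamble If You Must.* McGraw-Hill, New York.

[7] HILL, T. P. (1979). On the existence of good Markov strategies. *Trans. Amer. Math. Soc.* **247** 157–176.

[8] HILL, T. P. and PESTIEN, V. C. (1987). The existence of good Markov strategies for decision processes with general payoffs. *Stochastic Process. Appl.* **24** 61–76.

[9] KIEFER, S., MAYR, R., SHIRMOHAMMADI, M. and TOTZKE, P. (2019). Büchi objectives in countable MDPs. *Proc. ICALP 2019.*

[10] KIEFER, S., MAYR, R., SHIRMOHAMMADI, M. and TOTZKE, P. (2020). Strategy complexity of parity objectives in countable MDPs. *Proc. CONCUR 2020.*

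[11] RHENIUS, D. (1974). Incomplete information in Markovian decision models. *Ann. Statist.* **2** 1327–1334.

[12] SONIN, I. M. (1987). A theorem on separation of jets and some properties of random sequences. *Stochastics* **21** 231–249.

[13] SONIN, I. M. (1991). On an extremal property of Markov chains and sufficiency of Markov strategies in Markov decision processes with the Dubins–Savage criterion. *Ann. Oper. Res.* **29** 417–426.

[14] YUSHKEVICH, A. A. (1976). Reduction of a controlled Markov model with incomplete data to a problem with complete information in the case of Borel state and control spaces. *Theory Probab. Appl.* **21** 153–158.
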